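# Sequence Preconditioning Beyond Marginal Stability: The Critical Spectral Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the marginal stability assumption in universal sequence preconditioning can be relaxed. For symmetric linear dynamical systems of arbitrary hidden and input dimension, prediction with vanishing average error over $T$ rounds has a sharp threshold at spectral radius $1+\sqrt{\ln T/T}$. Below it, one fixed filter followed by regression succeeds, even with arbitrarily many exploding modes. Above it, every algorithm fails. For intervals and thin complex sectors, the minimax error is governed by the logarithmic capacity of the union of the allowed spectrum and the unit disk. Both bounds come from one set of weighted Fekete points, which are the zeros of the preconditioner and the unstable eigenvalues of the hard system. With observation noise, we obtain the exact limiting minimax loss.

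## 1 Introduction

In online sequence prediction, a learner receives an input, predicts the corresponding output, and then observes it. Marsden and Hazan [1] showed that this task becomes easier for linear dynamical systems when the outputs are first convolved with the coefficients of a Chebyshev polynomial. Their preconditioner is universal, in that it does not depend on the system. It gives average error $\tilde O(T^{-2/13})$, free of the hidden dimension, when the eigenvalues have argument $O(1/\log^2T)$ and modulus at most one.

Later work improved the rate and relaxed the condition on the argument [2], but kept the condition on the modulus. Yet the monic Chebyshev polynomial of $[-\rho,\rho]$ has sup norm $2(\rho/2)^n$, which is exponentially small for every $\rho<2$. This raises the question:

> *How unstable can a class of systems be and still admit a universal preconditioner?*

### 1.1 Our results

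We prove a lower bound for all algorithms and construct a preconditioner that matches it. Let $K$ be an interval or a thin sector of radius $\rho\ge 1$ close to one. Let $c$ be the logarithmic capacity of the union of $K$ and the closed unit disk. For systems with spectrum in $K$ and $m\ge2$ inputs, the minimax total absolute error is
$$\sqrt{\min\{m,T\}}\cdot c^{\,T}$$
up to lower-order factors (Theorem 2). Table 1 lists the resulting thresholds.

| Allowed spectrum | Critical value of $\rho-1$ |
|---|---|
| $[-\rho,\rho]$ | $\sqrt{\ln T/T}$ |
| $[0,\rho]$ | $\sqrt{2\ln T/T}$ |
| Sector of half-angle $\beta$, with $\sqrt{\ln T/T}\ll\beta\ll1$ | $\pi\ln T/(2\beta T)$ |

*Table 1: Thresholds for vanishing average error, uniformly over the hidden and input dimensions as in [1]. The constants are sharp.*

Under the angle assumption of [1], marginal stability can thus be relaxed to radius $1+\Theta(\log^3T/T)$ and no further. For real spectra, outputs of size $e^{\Theta(\sqrt{T\ln T})}$ can still be predicted with vanishing additive error.

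We prove three further results.

- For every compact spectral set containing the origin, one extremal problem determines the minimax error up to a polynomial factor (Theorem 1).
- With unit Gaussian observation noise and $\rho=1+\sqrt{\tau/T}$, the minimax mean squared loss on $[-\rho,\rho]$ tends to $(e^\tau-1)/\tau$, even for one input (Theorem 4).
- For real spectra and hidden dimension $d$, the error is polynomial in $T$ exactly when $\rho-1=O(\ln T/d+\sqrt{\ln T/T})$ (Theorem 5).

### 1.2 Intuition for the critical radius

Write $\rho=1+\eta$. Preconditioning with a polynomial $p$ leaves residual terms $Cp(A)A^sB$, so $p$ must cancel growth of order $e^{\eta T}$. This takes about $\eta T$ zeros. The Chebyshev coefficients grow by a constant factor per zero, so the analysis of [1] stops at $\eta=O(\ln T/T)$.

Zeros can be much cheaper. Pair a zero at $\lambda\in[1,\rho]$ with a pole at $1/\lambda$. The filter $(z-\lambda)/(z-1/\lambda)$ removes the mode $\lambda$ and amplifies each frequency by only $\lambda\le1+\eta$. Then $\eta T$ zeros cost $e^{\Theta(\eta^2T)}$, which is polynomial until $\eta\asymp\sqrt{\ln T/T}$.

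To see why this cost is unavoidable, run the impulse response of the same filter backward in time. The result is a sum of growing exponentials that has bounded energy until the last round and then jumps. A second input can cancel the bounded part, leaving the learner no information about the sign of the jump.

### 1.3 Related work

Spectral filtering [5] gives dimension-free guarantees for symmetric, marginally stable systems. Marsden and Hazan [2] combine Faber polynomials with a second-order learner. They obtain polylogarithmic squared error for bounded scalar sequences whose spectrum lies in the unit disk and avoids a wedge. Pai and Zheng [4] use the filters $(z^2-1)^r$ to handle growing outputs of marginally stable systems.

The closest work on unstable systems is by Ran-Milo, Assos and Hazan [3]. Assuming bounded outputs, they obtain average squared loss $\tilde O(k^2/T)$, where $k$ counts exceptional modes, including all exploding ones. They also show that $k$ filters are necessary for general spectra. We restrict where the modes lie, and need no bound on their number or on the outputs. Roots approaching one from above have also been studied for scalar autoregressions [6].

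Several ingredients are classical. The product of the unstable eigenvalues is a known price of stabilization [7]. Weighted Fekete points are standard in potential theory [8], and extremal Blaschke products determine widths of classes of analytic functions [9]. The exponent $\eta^2T$ parallels the growth of polynomials bounded at equally spaced points [10]. The scheme of filtering the target and then regressing is from [1].

## 2 Main Results

We consider systems
$$y_t=\sum_{s=0}^{t-1}CA^sBu_{t-s},\qquad u_t\in\mathbb C^m,\quad \|u_t\|_2\le1,\quad y_t\in\mathbb C,\quad 1\le t\le T,$$
with $T\ge8$. The learner predicts $\hat y_t$ from $u_{1:t}$ and $y_{1:t-1}$.

Fix a compact set $K\subset\mathbb C$ containing $0$, and let $\rho=\max\{1,\max_K|z|\}$. A system is *admissible* if $A=P\operatorname{diag}(\lambda_i)P^{-1}$ with all $\lambda_i\in K$ and $\|B\|\|C\|\|P\|\|P^{-1}\|\le1$. This is the normalization of [1], and the hidden dimension is arbitrary. For every function $f$ on $K$,
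$$\|Cf(A)B\|\le\max_i|f(\lambda_i)|.\tag{1}$$
For $p\in\{1,2\}$, the minimax error is
$$V_p=\inf_{\text{learner}}\ \sup_{\text{system, inputs}}\ \mathbb E\Big(\sum_{t=1}^T|\hat y_t-y_t|^p\Big)^{1/p},$$
where the learner may be randomized and knows $K$ and $T$.

A *filter* $g(z)=\sum_{s\ge0}g_sz^{-s}$ acts by $(g*y)_t=\sum_sg_sy_{t-s}$, with sequences set to zero for $t\le0$. We write $\|g\|_p$ for the $\ell_p$ norm of its coefficients. The mode with eigenvalue $\lambda$ is the filter $z/(z-\lambda)$.

### 2.1 All-Pass Preconditioning and a Matching Lower Bound

For a finite set $S\subset\{|z|>1\}$, define
$$b_S(z)=\prod_{\lambda\in S}\frac{z-\lambda}{z-1/\bar\lambda},\qquad G(S)=\prod_{\lambda\in S}|\lambda|.$$
The filter $b_S$ has leading coefficient one and constant modulus $G(S)$ on the unit circle. We call $G(S)$ its *gain*.

Put $M=\rho T^3$. For $|\lambda|,|\nu|>1$, let $[\lambda,\nu]=|\lambda-\nu|/|1-\bar\nu\lambda|<1$. For $1\le n<T$, let $S_n$ be any maximizer of
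$$\prod_{\lambda\in S}\frac{|\lambda|^n}{M}\prod_{\{\lambda,\nu\}\subseteq S,\ \lambda\ne\nu}[\lambda,\nu]\tag{2}$$
over finite, possibly empty, subsets of $\{\lambda\in K:|\lambda|^n\ge M\}$. Write $G_n=G(S_n)$.

**Algorithm 1: All-pass preconditioning for regression.** The parameters are $n<T$, $\epsilon\in(0,1/2]$ and $\gamma>0$.

1. Set $k=\lceil6\ln T\rceil$, $L=\lceil64\epsilon^{-1}\ln T\rceil$, and
$$D(z)=\Big(\frac{z^2-1}{z^2-1+\epsilon}\Big)^k,\qquad w=Db_{S_n},\qquad q=Dw,\qquad R=\sqrt L\,\|w\|_1.$$
2. In round $t$, form $\phi_t=((w*u)_t,\dots,(w*u)_{t-L+1})\in\mathbb C^{mL}$.
3. Let the row vector $\theta^t$ minimize $\gamma\|\theta\|^2+\sum_{s<t}|(q*y)_s-\theta\phi_s|^2$.
4. Predict $\hat y_t=\theta^t\phi_t-\sum_{j\ge1}q_jy_{t-j}$.

**Theorem 1.** *Let $m\ge2$ and $G=G_{T-1}$.*

*(a) For every $K$, we have $G/2\le V_2\le V_1\le\rho T^6G$.*

*(b) Suppose that every point of $K$ is within distance $\delta\le1/200$ of $[-1,1]$. Then Algorithm 1 with $n=T-1$, $\epsilon=\max\{100\delta,1/\ln T\}$ and $\gamma=R^2/T$ achieves*
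$$V_2\le G\,T^{O(\delta)}\ln^{O(1)}(TG),\qquad V_1\le\sqrt{\min\{m,T\}}\;G\,T^{O(\delta)}\ln^{O(1)}(TG).$$

The implied constants are absolute. The proof is in Appendix B.

### 2.2 The Critical Spectral Radius

Let $E=K\cup\{|z|\le1\}$, and let $c$ be the logarithmic capacity of $E$. Define the sector $\mathbb C_{\rho,\beta}=\{re^{i\varphi}:0\le r\le\rho,\ |\varphi|\le\beta\}$.

**Theorem 2.** *Let $m\ge2$.*

*(a) For every fixed $K$, we have $\lim_{T\to\infty}V_p^{1/T}=c$.*

*(b) Let $K=\mathbb C_{\rho,\beta}$, or let $K=[-\rho,\rho]$ and $\beta=0$. Suppose $\delta=\rho-1+\beta\le1/200$, and put $\ell=\ln(Tc^T)$. Then, up to factors $T^{O(\delta)}\ell^{O(1)}$ in both directions,*
$$V_2\approx c^T,\qquad V_1\approx\sqrt{\min\{m,T\}}\;c^T.$$

When $\delta=O(1/\ln T)$, the factor $T^{O(\delta)}$ is a constant.

**Corollary 3.** *Take any row of Table 1, with critical value $\eta^*$. Let $\rho=1+x\eta^*$ for a fixed $x\ge0$. For $m\ge T$,*
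$$\frac{V_1}{T}=\begin{cases}T^{(x^2-1)/2+o(1)}&\text{for the two intervals,}\\ T^{(x-1)/2+o(1)}&\text{for the sector.}\end{cases}$$
*The root mean squared error $V_2/\sqrt T$ satisfies the same formula for every $m\ge2$.*

The average error therefore vanishes for $x<1$ and diverges for $x>1$. Both results are proved in Appendix C.

### 2.3 Observation Noise and Bounded Hidden Dimension

**Theorem 4.** *Let $K=[-\rho,\rho]$ with $\rho=1+\sqrt{\tau/T}$ and $\tau>0$ fixed. Suppose the learner observes $\tilde y_t=y_t+\zeta_t$, with independent $\zeta_t\sim\mathcal N(0,1)$, and the inputs are fixed in advance. For any $m=m(T)\ge1$,*
$$\lim_{T\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{system, inputs}}\ \frac1T\sum_{t=1}^T\mathbb E|\hat y_t-\tilde y_t|^2=\frac{e^\tau-1}{\tau}.$$

A predictor that knows the system has loss one per round. By monotonicity in $\rho$, sublinear regret against it is possible exactly when $\rho-1=o(T^{-1/2})$.

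**Theorem 5.** *Let $K=[-1-\eta,1+\eta]$ with $0<\eta\le1$, and let $m\ge2$. Restrict the hidden dimension to at most $d$, and put $H=\eta\min\{d,\eta T\}$. In the noiseless problem,*
$$T^{-1}e^{H/200}\le V_2\le V_1\le T^8e^{2H}.$$

These theorems are proved in Appendices D and E.

## 3 Proof Overview

Both bounds are expressed through one quantity. For $1\le n<T$ and $|\lambda|>1$, let
$$\Pi_S(\lambda)=|\lambda|^n\prod_{\nu\in S}[\lambda,\nu]=\frac{|\lambda^nb_S(\lambda)|}{G(S)}.$$
This measures the growth of the mode $\lambda$ that survives the filter. A finite set $S\subset K\cap\{|z|>1\}$ is called

- an *$n$-cover* if $\Pi_S(\lambda)\le M$ for every $\lambda\in K$ with $|\lambda|>1$;
- an *$n$-packing* if $\Pi_{S\setminus\{\lambda\}}(\lambda)\ge M$ for every $\lambda\in S$.

**Lemma 6.** *A maximizer $S_n$ of (2) exists. It is both an $n$-cover and an $n$-packing.*

**Upper bound.** A cover reduces exponential growth to polynomial growth.

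**Lemma 7.** *Let $S\subset\{|z|>1\}$ be finite. If $|\lambda|\le1$ or $\Pi_S(\lambda)\le M$, then the coefficients of $b_S(z)z/(z-\lambda)$ with indices $0,\dots,n$ have modulus at most $G(S)M\sqrt T$.*

The damped differencing filter $D$ removes the remaining polynomial factor. What is left is a regression on $L$ filtered inputs.

**Lower bound.** A packing produces a signal that stays small and then jumps.

**Lemma 8.** *Let $S$ be an $n$-packing with gain $G$. There are numbers $(a_\lambda)_{\lambda\in S}$ and $f_0,\dots,f_n$ with*
$$\sum_\lambda|a_\lambda|\le T^{-2},\qquad\sum_s|f_s|^2\le1,\qquad f_0=1/G,$$
*such that $h_s=\sum_\lambda a_\lambda\lambda^s$ satisfies*
$$h_s+f_{n-s}=G\cdot\mathbf 1[s=n]\qquad(0\le s\le n).\tag{3}$$
*These numbers are real if $S$ is real.*

The three lemmas are proved in Appendix A.

### 3.1 Computing the Gain

We do not need to locate the Fekete points. The cover property and the maximum principle bound $G_n$ from below in terms of $c^n$. Pairing (3) with a monic polynomial that is small on $E$ bounds it from above.

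## 4 Discussion

The assumption $m\ge2$ is necessary in the noiseless results. With one input, first nonzero at time $t_0$, the outputs before round $t_0+n$ determine $CA^sB$ for all $s<n$. By (1), the Chebyshev polynomial of $[-\rho,\rho]$ then predicts $CA^nB$ to within $2(\rho/2)^n$. The total error is thus bounded for every $\rho<2$. Theorems 2 and 4 show that a second input, or observation noise, moves the critical radius down to $1+o(1)$.

Our guarantees concern prediction error. We do not analyze the cost of computing $S_n$, which is done once from $K$ and $T$. Near the threshold, representing an output to constant absolute accuracy can take on the order of $\sqrt{T\ln T}$ bits. The noiseless lower bound uses designed inputs, as the setting of [1] allows, and we leave open the threshold for noiseless random inputs.

## References

[1] A. Marsden and E. Hazan. Universal sequence preconditioning. arXiv:2502.06545, 2025.

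[2] A. Marsden and E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.

[3] Y. Ran-Milo, A. Assos and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[4] C.-F. Pai and Y. Zheng. Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

[5] E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. *NeurIPS*, 2017.

[6] P. Phillips and T. Magdalinos. Limit theory for moderate deviations from a unit root. *J. Econometrics*, 2007.

[7] J. Braslavsky, R. Middleton and J. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automat. Control*, 2007.

[8] E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[9] S. Fisher and C. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 1980.

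[10] D. Coppersmith and T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.

[11] F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoret. Comput. Sci.*, 2013.

[12] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[13] D. Gaier. *Lectures on Complex Approximation*. Birkhäuser, 1987.

[14] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendix A. Proofs of the Covering and Packing Lemmas

**Proof of Lemma 6.** The set $K'=\{\lambda\in K:|\lambda|^n\ge M\}$ is compact and disjoint from the closed unit disk. Hence $[\lambda,\nu]\le\alpha$ on $K'$ for some $\alpha<1$. On $r$-tuples, (2) is continuous, vanishes when a point is repeated, and is at most $\rho^{nr}\alpha^{r(r-1)/2}$. This bound tends to zero with $r$, while the empty set has value one. So a maximizer exists.

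Deleting $\lambda\in S_n$ divides (2) by $\Pi_{S_n\setminus\{\lambda\}}(\lambda)/M$, which proves the packing property. Adding $\lambda\in K'\setminus S_n$ multiplies (2) by $\Pi_{S_n}(\lambda)/M$, which proves the cover property at such points. At points of $S_n$ we have $\Pi_{S_n}=0$. At the remaining points, $\Pi_{S_n}(\lambda)\le|\lambda|^n<M$. ∎

**Proof of Lemma 7.** Write $b=b_S$ and $G=G(S)$, so that $\|b\|_2=G$ by Parseval. The coefficient with index $s\le n$ is $\sum_{j\le s}b_j\lambda^{s-j}$. If $|\lambda|^n\le M$, Cauchy–Schwarz bounds it by $GM\sqrt T$.

Otherwise $|\lambda|-1\ge(\ln M)/n\ge1/T$, and the coefficient has modulus
$$\Big|\lambda^sb(\lambda)-\sum_{j>s}b_j\lambda^{s-j}\Big|\le GM+\frac{G}{\sqrt{|\lambda|^2-1}}\le G(M+\sqrt T)\le GM\sqrt T.\qquad∎$$

**Proof of Lemma 8.** Let $F=G/b_S$. This function is analytic on the closed unit disk, has $|S|$ zeros inside it, and has modulus one on the circle. Its Taylor coefficients $f_s$ at zero satisfy $\sum_s|f_s|^2=1$ and $f_0=1/G$. By partial fractions,
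$$F(z)=G+\sum_{\lambda\in S}\frac{r_\lambda}{z-\lambda},\qquad|r_\lambda|=\frac{|\lambda|^2-1}{\prod_{\nu\ne\lambda}[\lambda,\nu]}.$$
Set $a_\lambda=r_\lambda\lambda^{-n-1}$. Then $f_s=G\cdot\mathbf 1[s=0]-\sum_\lambda a_\lambda\lambda^{n-s}$, which gives (3). The packing property gives
$$|a_\lambda|\le\frac{|\lambda|^2-1}{|\lambda|M}\le T^{-3}.$$

It remains to show that $|S|\le n$. Subsets of packings are packings, so it suffices to exclude $|S|=n+1$. In that case
$$\sum_{s>n}|f_s|\le\sum_\lambda\frac{|a_\lambda|}{|\lambda|-1}\le\frac{2(n+1)}M<1.$$
By Rouché's theorem, the nonzero polynomial $\sum_{s\le n}f_sz^s$ would have $n+1$ zeros, which is impossible. ∎

## Appendix B. Proof of Theorem 1

### B.1 General Form of the Lower Bound

**Lemma 9.** *Let $S$ be an $n$-packing. Let $J\ge1$ be an integer with $2J\le m$ and $n+J\le T$. Then $V_1\ge\sqrt J\,G(S)/2$, and $V_2\ge G(S)/2$. The hard systems are diagonal, with hidden dimension at most $J(|S|+1)$.*

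*Proof.* Take $a,f,h$ from Lemma 8. Define a block with two inputs by
$$A_0=\operatorname{diag}\big((\lambda)_{\lambda\in S},0\big),\qquad B_0=\begin{pmatrix}(\sqrt{|a_\lambda|})_\lambda&0\\0&1\end{pmatrix},\qquad C_0=\big((a_\lambda/\sqrt{|a_\lambda|})_\lambda,\ 1\big).$$
Then $\|B_0\|\le1$, $\|C_0\|\le\sqrt2$, and $C_0A_0^sB_0=(h_s,\mathbf 1[s=0])$.

Take the direct sum of $J$ blocks, each with its own two inputs. Add their outputs with weights $X_j/\sqrt{2J}$, where the $X_j$ are independent uniform signs. This system is admissible.

Block $j$ receives the input $(\mathbf 1[s=0],f_{n-s})/\sqrt2$ at time $j+s$ for $0\le s\le n$, and zero otherwise. At any given time, different blocks use different coefficients of $f$. Hence $\|u_t\|^2\le(1+\sum_s|f_s|^2)/2\le1$.

By (3), block $j$ contributes nothing before time $n+j$, and contributes $X_jG(S)/(2\sqrt J)$ at that time. Thus $X_j$ is independent of the prediction and the other contributions in that round. The expected error in that round is therefore at least $G(S)/(2\sqrt J)$. Summing over $j$ bounds $V_1$, and taking $J=1$ bounds $V_2$. ∎

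**Proof of Theorem 1(a).** For the lower bound, apply Lemma 9 to $S_{T-1}$ with $J=1$. For the upper bound, take $b=b_{S_{T-1}}$ and predict $\hat y_t=-\sum_{j\ge1}b_jy_{t-j}$. By (1) and Lemma 7, each error is
$$|(b*y)_t|\le GMT^{3/2}.\tag{4}$$
Summing over $t$ proves the claim. ∎

### B.2 The Approximation Lemma

Assume that $K$ is within distance $\delta$ of $[-1,1]$ and that $100\delta\le\epsilon\le1/2$. Put $\Lambda=e^{k\epsilon}$. We first record that
$$|D(z)|\le\Lambda\ \text{ if }|z|\ge1-\epsilon/4,\qquad|D(z)|\le3^{-k}\le T^{-6}\ \text{ if }|z^2-1|\le\epsilon/4.\tag{5}$$
The second bound is immediate. For the first, $v\mapsto(v-1)/(v-1+\epsilon)$ maps $\{|v|\ge1-\epsilon/2\}$ into the disk whose diameter joins $-1$ to $(2-\epsilon/2)/(2-3\epsilon/2)$. The latter number is at most $1+\epsilon$.

Call $\lambda\in K$ *near* if $|\lambda^2-1|\le\epsilon/8$, and *far* otherwise. A near point has $|\lambda|\ge1-\epsilon/8$. For a far point, choose $x\in[-1,1]$ with $|\lambda^2-x^2|\le3\delta$. Then $|\lambda|^2\le1-\epsilon/8+6\delta$, and so $|\lambda|\le1-\epsilon/32$. In particular, all unstable points of $K$ are near.

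**Lemma 10.** *In Algorithm 1, $\|\phi_t\|\le R$ and $R=O(\sqrt L\,\Lambda\epsilon^{-2}G_n\ln(eG_n))$. Moreover, there is $W=O(\Lambda\epsilon^{-2})$ such that every admissible system has a vector $\theta$ with*
$$\|\theta\|\le W,\qquad|(q*y)_t-\theta\phi_t|\le WR/T\quad(t\le n+1).$$

*Proof.* Write $b=b_{S_n}$ and $G=G_n$. The bound $\|\phi_t\|\le R$ follows from the definition of $R$. Since $D(\infty)=1$, the maximum principle gives $\|w\|_1\ge\max_{|z|=1}|w|\ge G$.

*The size of $R$.* On the unit circle, Cauchy's estimate and (5) give $|D'|\le4\Lambda/\epsilon$. Logarithmic differentiation gives
$$|b'(z)|\le G\sum_{\lambda\in S_n}\frac{|\lambda|^2-1}{|z-\lambda|^2},\qquad\text{where}\quad\sum_{\lambda\in S_n}(|\lambda|^2-1)\le2\rho^2\ln G\le3\ln G.$$
If $|z^2-1|>\epsilon/4$, then $|z-\lambda|\ge\epsilon/17$ for all $\lambda\in S_n$, because these points are near. Otherwise $|D(z)|\le T^{-6}$ and $|z-\lambda|\ge|\lambda|-1\ge1/T$. In both cases $|w'(z)|=O(\Lambda\epsilon^{-2}G\ln(eG))$. By Cauchy–Schwarz and Parseval, $\|w\|_1\le1+2\max_{|z|=1}|w'|$. This bounds $R$.

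*Decomposing a mode.* Let $\chi_\lambda=D(\lambda)$ if $\lambda$ is near, and $\chi_\lambda=0$ if it is far. Put $Q_\lambda(z)=z(D(z)-\chi_\lambda)/(z-\lambda)$. Then
$$q(z)\frac z{z-\lambda}=Q_\lambda(z)w(z)+\chi_\lambda D(z)b(z)\frac z{z-\lambda}.\tag{6}$$
For near $\lambda$, the function $Q_\lambda$ is analytic on $|z|\ge1-\epsilon/4$, including infinity, and is at most $16\Lambda/\epsilon$ in modulus on the boundary circle. For far $\lambda$, the same holds on $|z|\ge1-\epsilon/64$ with bound $64\Lambda/\epsilon$. Cauchy's estimate gives, in both cases,
$$|Q_{\lambda,s}|\le64\Lambda\epsilon^{-1}e^{-s\epsilon/64}.$$

Set $\theta_s=CP\operatorname{diag}(Q_{\lambda_i,s})P^{-1}B$ and $\theta=(\theta_0,\dots,\theta_{L-1})$. By (1),
$$\|\theta\|=O(\Lambda\epsilon^{-2}),\qquad\sum_{s\ge L}\|\theta_s\|=O(\Lambda\epsilon^{-2}/T).$$
The first term of (6) contributes $\sum_{s\ge0}\theta_s(w*u)_{t-s}$ to $(q*y)_t$. This is within $O(\Lambda\epsilon^{-2}R/T)$ of $\theta\phi_t$.

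For the second term, note that $\sum_{s\le n}|D_s|\le\sqrt T\Lambda$. By (5) and Lemma 7, its coefficients up to index $n$ are at most $T^{-6}\cdot\sqrt T\Lambda\cdot GM\sqrt T=\rho\Lambda G/T^2$. By (1), it contributes at most $\rho\Lambda G/T\le2\Lambda R/T$. ∎

### B.3 The Regression Step

The next lemma is a form of a known identity for ridge regression [11].

**Lemma 11.** *Run online ridge regression with parameter $\gamma$ for at most $T$ rounds, on targets $z_t$ and features $\phi_t\in\mathbb C^N$ with $\|\phi_t\|\le R$. Let $e_t$ be its errors. There are numbers $\sigma_t^2\in[\gamma,\gamma+R^2]$ such that, for every $\theta$,*
$$\sum_t\frac{|e_t|^2}{\sigma_t^2}\le\|\theta\|^2+\frac1\gamma\sum_t|z_t-\theta\phi_t|^2,\qquad\prod_t\frac{\sigma_t^2}\gamma\le\Big(1+\frac{TR^2}\gamma\Big)^N.$$

*Proof.* Let $\Phi$ have rows $\phi_t^\top$. Factor $\Gamma=\Phi\Phi^*+\gamma I$ as $U\operatorname{diag}(\sigma_t^2)U^*$, with $U$ unit lower triangular. Each $\sigma_t^2$ is a Schur complement, so it lies between $\gamma$ and $\Gamma_{tt}$.

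The ridge prediction is $\Gamma_{t,<t}\Gamma_{<t,<t}^{-1}z_{<t}$, so the error vector is $U^{-1}z$. Hence
$$\sum_t\frac{|e_t|^2}{\sigma_t^2}=z^*\Gamma^{-1}z=\min_\theta\big\{\|\theta\|^2+\gamma^{-1}\|z-\Phi\theta^\top\|^2\big\}.$$
The product in the statement equals $\det(I+\Phi^*\Phi/\gamma)$, and $\|\Phi\|^2\le TR^2$. ∎

**Proof of Theorem 1(b).** Since $q_0=1$, the errors of Algorithm 1 are the ridge errors for the targets $(q*y)_t$. With $\gamma=R^2/T$, Lemmas 10 and 11 give $\sum_t|e_t|^2/\sigma_t^2\le2W^2$. As $\sigma_t^2\le2R^2$, we get $V_2\le2WR$.

By the product bound, at most $mL\log_2(1+T^2)$ rounds have $\sigma_t^2>2\gamma$. Therefore
$$\sum_t\sigma_t^2\le2R^2\min\{T,\,1+mL\log_2(1+T^2)\}.$$
Cauchy–Schwarz now gives $V_1\le2WR\sqrt{\min\{T,\,1+mL\log_2(1+T^2)\}}$. For the stated $\epsilon$, we have $\epsilon^{-1}\le\ln T$, $L=O(\ln^2T)$ and $\Lambda\le e^7T^{700\delta}$. Substituting the bounds on $W$ and $R$ completes the proof. ∎

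## Appendix C. Proofs of Theorem 2 and Corollary 3

Let $\operatorname{Ch}_n(E)$ be the least sup norm on $E$ of a monic polynomial of degree $n$. We use the following published facts.

- $\operatorname{Ch}_n(E)^{1/n}\to c$, and capacity is continuous along decreasing sequences of compact sets [12, Ch. 5].
- The Green function $g\ge0$ of the unbounded component of $\mathbb C\setminus E$ satisfies $g(z)=\ln|z|-\ln c+o(1)$ at infinity [12, Ch. 5].
- Suppose $E$ is bounded by a Jordan curve whose tangent direction has total variation $\Theta$. Its $n$-th Faber polynomial has leading coefficient $c^{-n}$ and modulus at most $\Theta/\pi$ on $E$ [13, Ch. I, §6].

**Lemma 12.** *For every monic polynomial $p$ of degree $n$,*
$$c^n/M\le G_n\le\|p\|_2+T^{-2}\max_K|p|.$$
*In particular, $G_n\le(1+T^{-2})\operatorname{Ch}_n(E)$. Under the assumptions of Section B.2, we also have $G_n\ge c^n/\Lambda$.*

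*Proof.* Write $p=\sum_sp_sz^s$. By (3),
$$G_n=\sum_\lambda a_\lambda p(\lambda)+\sum_sp_sf_{n-s}.$$
Lemma 8 and Cauchy–Schwarz give the upper bound. The bound by $\operatorname{Ch}_n(E)$ follows because $\|p\|_2\le\max_{|z|=1}|p|$.

Next let $f(z)=z^nb_{S_n}(z)$. By the cover property, $|f|\le MG_n$ on $\partial E$. The function $\ln|f|-ng$ is subharmonic on the unbounded component of $\mathbb C\setminus E$ and tends to $n\ln c$ at infinity. The maximum principle gives $c^n\le MG_n$.

For the last claim, repeat this argument with $fD$. By (5), $|fD|\le\Lambda G_n$ on the unit circle, and $|fD|\le MT^{-6}G_n\le G_n$ on the unstable part of $K$. ∎

**Proof of Theorem 2.** Part (a) follows from Theorem 1(a) and Lemma 12.

For part (b), we first bound $G_n$. Suppose $\rho>1$ and $0<\beta<\pi/2$. The union of the disk with one sector has $\Theta=4\pi$: its arcs turn through $2\pi$, and it has four right angles. With two opposite sectors, $\Theta=6\pi$. In both cases $\operatorname{Ch}_n(E)\le6c^n$. Letting $\beta\downarrow0$ extends this to the intervals, and the case $\rho=1$ is trivial. Thus
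$$G_n\le7c^n.\tag{7}$$
The upper bounds now follow from Theorem 1(b).

Take $\epsilon$ as in that theorem. Theorem 1(a) and Lemma 12 give $V_2\ge c^{T-1}/(2\Lambda)$. For $V_1$, choose
$$J=\min\{\lfloor m/2\rfloor,\lceil T/(2\ell)\rceil\},\qquad n=T-J.$$
Then $J\ge\min\{m,T\}/(3\ell)$. Since $1\le c\le\rho$, we also have $c^J\le c\,e^{1/2}\le2$. Lemmas 9 and 12 give $V_1\ge\sqrt J\,c^T/(4\Lambda)$. ∎

**Proof of Corollary 3.** Write $\rho=1+\eta$, and assume $\eta>0$, since otherwise $c=1$.

For the intervals, $z\mapsto z+1/z$ maps the exterior of $E$ conformally onto the complement of a segment, with derivative one at infinity. A segment has capacity equal to a quarter of its length. Therefore
$$c=1+\frac{\eta^2}{2\rho}\quad\text{for }[-\rho,\rho],\qquad c=1+\frac{\eta^2}{4\rho}\quad\text{for }[0,\rho].\tag{8}$$

For the sector we have $\eta=o(\beta)$, and we claim that $\ln c=(1+o(1))\beta\eta/\pi$. The function $v=\ln|z|-g$ is harmonic outside $E$, with value $\ln c$ at infinity and boundary values $\ln|z|\in[0,\eta]$. In particular $v\ge0$. Averaging over $|z|=\rho$ gives $\ln c\ge(\beta/\pi)\ln\rho$.

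For the other direction, put $s=\sqrt{\beta\eta}$. Let $\omega(z)$ be the harmonic measure of the arc $\{e^{i\varphi}:|\varphi|\le\beta+s\}$ in $\{|z|>1\}$. For $1<|z|\le\rho$, the Poisson kernel at angular distance $\varphi\le\pi$ is at most $\pi^2(\rho^2-1)/(4\varphi^2)$. Hence $\omega\ge1-3\eta/s$ on the unstable part of the sector, and $v\le\eta\omega/(1-3\eta/s)$ on $\partial E$. Evaluating at infinity by the maximum principle,
$$\ln c\le\frac{\eta(\beta+s)}{\pi(1-3\eta/s)}=(1+o(1))\frac{\beta\eta}\pi.$$

It follows that $c^T=T^{x^2/2+o(1)}$ for the intervals and $c^T=T^{x/2+o(1)}$ for the sector. In each case $\delta\to0$ and $\ell=O(\ln T)$, so Theorem 2(b) gives the result. ∎

## Appendix D. Proof of Theorem 4

Take $\epsilon=1/\ln^2T$. For large $T$, Section B.2 applies, and $\Lambda\to1$.

**The gain.** We show that, uniformly over $1\le n<T$,
$$G_n^2=(1+o(1))c^{2n}=(1+o(1))e^{\tau n/T}.\tag{9}$$
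The second equality follows from (8). The lower bound on $G_n$ follows from Lemma 12.

For the upper bound, let $\mathsf T_n$ be the Chebyshev polynomial of the first kind, and set
$$\Psi(z)=2c^n\,\mathsf T_n\Big(\frac{z+1/z}{2c}\Big)=\sum_{|j|\le n}\Psi_jz^j,\qquad p(z)=\sum_{j=0}^n\Psi_jz^j.$$
The polynomial $p$ is monic. We have $|\Psi|\le2c^n$ on the unit circle and on $K\cap\{|z|\ge1\}$. Thus $\|\Psi\|_2\le2c^n$. Applying Cauchy–Schwarz to $p$ inside the disk, and to $\Psi-p$ outside it, gives $\max_K|p|\le4\sqrt T\,c^n$.

Let $\varphi$ be uniform on $[0,\pi]$, and let $\psi=\arccos(c^{-1}\cos\varphi)$. Since $\Psi_j=\Psi_{-j}$,
$$\|p\|_2^2=\tfrac12\big(\|\Psi\|_2^2+\Psi_0^2\big)=c^{2n}\big(1+\mathbb E\cos2n\psi+2(\mathbb E\cos n\psi)^2\big).$$
As $c\to1$, the density of $\cos\psi$ converges pointwise to the arcsine density. By Scheffé's lemma, $\psi$ converges in total variation to the uniform law on $[0,\pi]$. Both expectations are therefore $o(1)$, uniformly in $n\ge1$. Lemma 12 now gives (9).

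**Upper bound.** Fix an integer $I$, and divide the rounds into blocks ending at $t_i=\lceil iT/I\rceil$. In block $i$, run Algorithm 1 on $\tilde y$ with $n=t_i-1$ and $\gamma=R^2\sqrt T$. The filters use the whole past, and the regression uses only the current block. By (9), $R$ and $W$ are polylogarithmic in $T$.

By Lemma 10, the regression target is $\theta\phi_t+\xi_t+(q*\zeta)_t$, where $\xi_t$ is deterministic and $|\xi_t|\le WR/T$. Also $\mathbb E|(q*\zeta)_t|^2\le\|q\|_2^2\le\Lambda^4G_n^2$. By Lemma 11, the expected loss in the block is at most
$$(\gamma+R^2)W^2+(1+T^{-1/2})(t_i-t_{i-1})\big(\Lambda^4G_n^2+o(1)\big).$$
The average loss is thus at most $I^{-1}\sum_{i=1}^Ie^{\tau i/I}+o(1)$. Let $T\to\infty$ and then $I\to\infty$.

**Lower bound.** Let $h^{(n)}$ be the real signal that Lemma 8 gives for $S_n$. Draw $\vartheta_1,\dots,\vartheta_{T-1}$ independently from the density $T^{-1}\cos^2(\pi\vartheta/(2T))$ on $[-T,T]$. This density has Fisher information $\pi^2/T^2$.

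Use a single input, equal to a unit impulse at time one, and let
$$y_t=\sum_{n=1}^{T-1}\vartheta_nh^{(n)}_{t-1}.$$
This is a sum of exponentials with bases in $K$ and total absolute weight at most $T\cdot T\cdot T^{-2}=1$. Splitting each weight into two square roots, as in Lemma 9, realizes it by an admissible diagonal system.

To bound the loss in round $n+1$, reveal every parameter except $\vartheta_n$. The past observations are then equivalent to $\vartheta_nh_s^{(n)}+\zeta_{s+1}$ for $s<n$. By (3), their Fisher information is $\sum_{s=1}^nf_s^2\le1-G_n^{-2}$. The unknown part of $y_{n+1}$ is $\vartheta_n(G_n-G_n^{-1})$.

The van Trees inequality [14] bounds the Bayes mean squared error for $\vartheta_n$ from below by the reciprocal of the sum of the data and prior informations. Adding the variance of $\zeta_{n+1}$,
$$\mathbb E|\hat y_{n+1}-\tilde y_{n+1}|^2\ge1+\frac{G_n^2(1-G_n^{-2})^2}{1-G_n^{-2}+\pi^2/T^2}\ge G_n^2\Big(1-\frac{\pi^2}{T^2}\Big).$$
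The last step uses $a^2/(a+b)\ge a-b$. By (9), the average of these bounds tends to $\int_0^1e^{\tau x}\,dx=(e^\tau-1)/\tau$. ∎

## Appendix E. Proof of Theorem 5

**Upper bound.** Theorem 1(a), (7) and (8) give $V_1\le14T^6e^{\eta^2T/2}$.

For a bound in terms of $d$, predict in each round with any admissible system of dimension at most $d$ that agrees with the past. Let $\Delta$ be the difference between its outputs and the true outputs. Let $S$ be the set of unstable eigenvalues of the two systems. Then $G(S)\le\rho^{2d}$ and $\Pi_S$ vanishes on $S$, so (4) applies to both systems with $b=b_S$. Since $\Delta$ vanishes before the current round $t$,
$$|\Delta_t|=|(b_S*\Delta)_t|\le2\rho^{2d}MT^{3/2}.$$
Thus $V_1\le4T^6e^{2\eta d}$. The smaller of the two bounds is at most $T^8e^{2H}$.

**Lower bound.** If $d=1$ or $\eta T\le40\ln T$, then $H\le40\ln T$. The empty packing gives $V_2\ge1/2$, which suffices.

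Otherwise, set $r=\min\{d-1,\lfloor\eta T/40\rfloor\}$, so that $r\ge\min\{d,\eta T\}/80$. Let
$$\lambda_j=1+\frac\eta2\Big(1+\frac jr\Big),\qquad1\le j\le r.$$
Then $[\lambda_i,\lambda_j]\ge|i-j|/(6r)$, and hence
$$\prod_{i\ne j}[\lambda_i,\lambda_j]\ge\frac{(j-1)!\,(r-j)!}{(6r)^{r-1}}\ge\frac{(r-1)!}{(12r)^{r-1}}\ge(12e)^{-r}\ge e^{-\eta T/10}.$$
Also $\lambda_j\ge e^{0.4\eta}$, so $\lambda_j^{T-1}\ge e^{0.35\eta T}$. The product of these two lower bounds is $e^{\eta T/4}\ge T^{10}\ge M$. The points therefore form a $(T-1)$-packing with gain at least $e^{0.4\eta r}\ge e^{H/200}$.

Lemma 9 with $J=1$ uses hidden dimension $r+1\le d$ and gives $V_2\ge\frac12e^{H/200}$. ∎
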